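# On Precedence Suboptimality in Hierarchical Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

After every action, a hierarchical agent decides how much of its stack of subtasks to keep. Liu and Jing describe this decision by an interruption tree, in which the highest interrupting task takes precedence. We ask whether some interruption tree always executes a given hierarchy optimally, and we determine how far the best one can fall short. If returns lie in $[0,1]$, an episode has $H$ interruption opportunities, and the best tree earns $x$, then optimal execution earns at most $x\sum_{j=0}^H \ln^j(1/x)/j!$. This curve is sharp at every point. It extends the Hill–Kertz prophet region from one selection to a controlled sequence of selections. With $d$ task levels, the worst-case ratio is exactly $\lceil d/2\rceil^H$. Under uniform termination at rate $\epsilon$, an optimal return $y$ guarantees a tree return of $y^{(1+o(1))\epsilon^{-1}\ln(1/\epsilon)}$, and this is also sharp. Approximating the best tree is NP-hard with only five task nodes. Giving precedence to the lowest task removes both the loss and the hardness.

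## 1 Introduction

Interrupting a subtask can improve a hierarchical policy without retraining it (Sutton et al., 1999; Dietterich, 2000). Liu and Jing (2026a) make this choice a separate object, the *interruption tree*. Each task has its own interruption function, and the highest task that interrupts returns control to its parent. Semi-Markov Execution (SME) interrupts at task termination, and Markov Execution (ME) interrupts at every frame.

Their Optimal Execution Theorem favors ME when the root policy is optimal and the hierarchy is compatible. Beyond two levels, compatibility requires the root to have direct access to every action used below it, which excludes ordinary layered hierarchies. They show that ME can then be harmful, and they propose learning the interruption rules. This raises a prior question: can an interruption tree express the optimal execution at all?

In general it cannot. A task knows which ancestors called it, but its interruption function does not know which descendants are running. Since its interruption overrides theirs, it may discard work whose value it has not seen. We call the resulting loss *precedence suboptimality*. We make three contributions.

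**We first determine the loss in episodic problems.** An interruption tree acts like a gambler who inspects the stack from the top and cannot go back. An optimal scheduler acts like a prophet who sees all of it. Hill and Kertz (1983) found the attainable pairs of values for one such selection. We find the region for any number of selections, each of which affects the later ones (Theorem 2.1), and the sharp ratio at every depth (Theorem 2.2).

**We next treat uniform termination,** the condition used by Liu and Jing. Interruption functions may then have no clock to read. We find the exact leading exponent of the loss (Theorem 2.3).

**We then compare the two precedence orders computationally.** Random thresholds attain the episodic guarantee. Unless P = NP, no efficient algorithm avoids its exponential decay, even when a nearly perfect tree exists (Theorems 3.1 and 3.2). With bottom-up precedence, dynamic programming gives optimal execution at every depth.

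**Setting.** The environment and the task tree are finite. Task nodes occupy at most $d$ levels, numbered from $0$; primitive actions are not counted. Each node has a fixed, possibly randomized policy that maps the state to a child task or an action. A subtask called by different parents counts as different nodes, so a node determines its ancestors.

The root holds decision authority in frame $0$. In each frame, choices descend from the node with authority until an action $a$ is selected. The *active path* $\mathbf v=(v_0,\dots,v_l)$ runs from the root to the node that selected $a$. The environment moves from $s$ to $s'$. With probability $\beta=\beta(s,a,s')$, the root task ends and pays $\hat R=\hat R(s,a,s')\in[0,1]$, its only reward. Otherwise, a *preparation stage* gives authority to a node of $\mathbf v$. We consider two classes of problems.

- A problem has *horizon $H\ge1$* if its states form layers $S_0,\dots,S_{H+1}$, visited in order, and termination is certain by layer $H+1$. It has at most $H$ preparation stages. Success probability under a time limit is the main example.
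- A problem is *$\epsilon$-terminating* if $\beta\ge\epsilon>0$ everywhere. Bounded per-frame rewards $R$ fit this class: add $R/\beta$ to the exit reward and rescale. For $\beta\equiv\epsilon$ and $R\in[0,1]$, this gives the usual normalized discounted return.

Appendix A discusses earlier work, and Appendix B contains the proofs.

## 2 An exact theory of precedence suboptimality

**Schedulers and interruption trees.** A *scheduler* is any rule for choosing a node of the active path at each preparation stage. It may use randomness and the whole history. Let $J^\star$ be the largest expected return of a scheduler.

An *interruption tree* $\mathbf B$ assigns a function $\hat\beta_v:S\to[0,1]$ to each non-root node. At $s'$, each such node on the active path *fires* independently with probability $\hat\beta_v(s')$. Authority goes to the parent of the highest firing node, and stays at $v_l$ if none fires. This is the mechanism of Liu and Jing (2026a), and it includes SME and ME. Write

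$$J^{\rm tree}=\max_{\mathbf B}J(\mathbf B).$$

The precedence suboptimality is $J^\star-J^{\rm tree}\ge0$. It remains after the interruption functions have been optimized perfectly.

**The optimal execution value.** Scheduling is a finite MDP whose states are the pairs $(s',\mathbf v)$. Let $W(s,v)\in[0,1]$ be its optimal value when node $v$ holds authority at $s$. Standard dynamic programming (Puterman, 1994) gives

$$W(s,v)=\mathbb E_{s,v}\big[\beta\hat R+(1-\beta)\bar W(s',\mathbf v)\big],\qquad \bar W(s',\mathbf v)=\max_{0\le k\le l}W(s',v_k). \tag{1}$$

Here $\mathbb E_{s,v}$ averages over one frame. We have $J^\star=\mathbb E\,W(s_0,\text{root})$, and any scheduler that always picks a maximizer in (1) is optimal. The function $W$ is computable in time polynomial in the size of the environment and the tree.

**A small separation.** Let the root have children $\mathsf A$ and $\mathsf Z$, and let $\mathsf A$ have children $\mathsf A_0$ and $\mathsf A_1$. Suppose that a state is reached with $\mathsf A_0$ or $\mathsf A_1$ active, each with probability $1/2$. Continuing $\mathsf A_1$ is worth $1$. Continuing $\mathsf A_0$ or restarting at $\mathsf A$ is worth $0$. Restarting at the root, which now calls $\mathsf Z$, is worth $1/2$.

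Then $J^\star=3/4$. Only $\mathsf A$ can return authority to the root, and it must treat both cases alike, so $J^{\rm tree}=1/2$.

**The attainable region.** The next theorem describes how such losses compound. Define $\Phi_H(0)=0$ and

$$\Phi_H(x)=x\sum_{j=0}^{H}\frac{\ln^j(1/x)}{j!},\qquad 0<x\le1 .$$

This is the probability that a Poisson variable with mean $\ln(1/x)$ is at most $H$.

**Theorem 2.1 (Exact Precedence Suboptimality).** *Every problem with horizon $H$ satisfies*

$$J^{\rm tree}\le J^\star\le\Phi_H(J^{\rm tree}).$$

*Conversely, if $0<x<1$ and $x\le y<\Phi_H(x)$, some problem with horizon $H$ has $J^{\rm tree}=x$ and $J^\star=y$.*

The upper bound averages threshold rules over a simplex of threshold sequences. The converse uses a stack of independent coins. A scheduler can keep the initial run of heads and redraw the rest, while a tree cannot bias the coins without failing.

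The bound does not depend on the depth or the number of states. It shows that a tree can succeed with certainty whenever a scheduler can. This conclusion is fragile. Taking $x=e^{-4.5}$ gives a problem with horizon $10$ in which $J^\star>0.99$ and every interruption tree earns less than $0.012$.

In the constructed problems, SME and ME earn the same return, and the root policy is optimal for both. The root's execution and policy gaps, as defined by Liu and Jing, are therefore both zero. Precedence is a third source of loss.

**Dependence on depth.** A firing node can compare its own value with its parent's. The levels therefore act in pairs.

**Theorem 2.2 (Sharp Depth Ratio).** *Every problem with horizon $H$ and at most $d$ levels satisfies*

$$J^\star\le\lceil d/2\rceil^{H}J^{\rm tree}.$$

*For every $d$ and $H$, no smaller constant is valid.*

Interruption trees lose nothing at two levels. A third level can cost a factor arbitrarily close to $2^H$, and a fourth adds nothing to this worst case.

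**Uniform termination.** When states recur, a node may need to fire on one visit and remain silent on later visits. It cannot tell these visits apart. This adds a logarithm to the effective horizon $1/\epsilon$.

**Theorem 2.3 (Stationary Precedence Suboptimality).** *Every $\epsilon$-terminating problem with $\epsilon\le1/2$ has an interruption tree $\mathbf B$ such that, for all $0<\delta<J^\star$,*

$$J(\mathbf B)\ge\epsilon\,(J^\star-\delta)^{\epsilon^{-1}\ln(1/(\epsilon\delta))}. \tag{2}$$

*For fixed $y\in(0,1)$ and $\epsilon\to0$, the infimum of $J^{\rm tree}$ over $\epsilon$-terminating problems with $J^\star\ge y$ is*

$$y^{(1+o(1))\,\epsilon^{-1}\ln(1/\epsilon)} .$$

Randomization is necessary here. In the problems that attain this exponent, every deterministic interruption tree earns zero.

## 3 Computing top-down and bottom-up execution

**Threshold trees.** Under the *threshold rule* $\theta$, a node fires when its parent's value $W$ is at least $\theta$. The rule has the following property:

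$$\text{if }\bar W(s',\mathbf v)\ge\theta,\text{ then the node }u\text{ that receives authority has }W(s',u)\ge\theta. \tag{3}$$

Indeed, the highest qualifying node receives authority, including when only $v_l$ qualifies.

Put $F_k(\ell)=e^{-\ell}\sum_{j=0}^k\ell^j/j!$, so that $F_H(L)=\Phi_H(e^{-L})$. For $\boldsymbol\ell=(\ell_1,\dots,\ell_H)$, let $\mathbf B_{\boldsymbol\ell}$ be the deterministic tree that uses threshold $F_{k-1}(\ell_k)$ on layer $S_{H+1-k}$.

**Theorem 3.1 (Threshold Execution).** *In a problem with horizon $H$ and $0<J^\star<1$, let $L$ solve $F_H(L)=J^\star$. Sort $H$ independent uniform points of $[0,L]$ as $\ell_1\le\dots\le\ell_H$. Then*

$$\mathbb E\,J(\mathbf B_{\boldsymbol\ell})\ \ge\ \Phi_H^{-1}(J^\star)\ \ge\ e^{-(H+1)/J^\star}.$$

The optimal worst-case guarantee thus needs only one backward pass and $H$ random numbers. The next result shows that exponential decay is unavoidable for efficient algorithms, even in comparison with the best tree.

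**Theorem 3.2 (Hardness of Top-Down Execution).** *There is a constant $c>0$ such that, for every fixed $H$ with $e^{-cH}<1/2$, it is NP-hard to distinguish*

$$J^{\rm tree}\ge1-e^{-cH}\qquad\text{from}\qquad J^{\rm tree}\le e^{-cH}$$

*in problems with horizon $H$. This holds for the five-node tree of Section 2, with deterministic node policies, and with $J^\star\ge1-e^{-cH}$ in both cases.*

A given tree can be evaluated in polynomial time. Unless P = NP, no polynomial-time algorithm can therefore guarantee a tree with return above $e^{-cH}$ whenever one with return $1-e^{-cH}$ exists.

**Reversing precedence.** Riemer et al. (2018) poll tasks in the opposite order. Starting at $v_l$, each node either keeps authority or releases it to its parent. Each decision still depends only on the state and the node.

**Proposition 3.3 (Optimal Bottom-Up Execution).** *Let $v$ release authority at $s$ exactly when some proper ancestor $u$ has $W(s,u)>W(s,v)$. This execution earns $J^\star$ in both problem classes and at every depth.*

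*Proof.* The deepest maximizer of $W$ on the active path keeps authority, and every node below it releases. The rule is therefore greedy in (1). ∎

The two orders give each node the same information. Theorems 2.1–2.3 thus also measure the worst-case advantage of bottom-up over top-down precedence.

## 4 Summary and future work

We have determined how much an optimally chosen interruption tree can lose against optimal execution. The answer is a Poisson curve in episodic problems, a factor $\lceil d/2\rceil^H$ at depth $d$, and an exponent $\epsilon^{-1}\ln(1/\epsilon)$ under uniform termination. These results favor polling learned interruptions from the bottom, or letting them read the whole active path.

**Future work.** At a fixed depth $d\ge3$, we have found the sharp ratio but not the full region of attainable pairs. Theorems 3.1 and 3.2 match only up to the constant in the exponent. Our extremal problems are constructed, so the size of the loss in trained hierarchies remains an empirical question.

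## A Extended related work

**Interruption in hierarchies.** Sutton et al. (1999) and Mankowitz et al. (2014) improve two-level policies by interruption. Liu and Jing (2026b) analyze greedy interruption at two levels. Dietterich (2000) improves deeper policies by choosing a new greedy path at every step, which also overrides the node policies. The top-down model is that of Liu and Jing (2026a), and the bottom-up order is that of Riemer et al. (2018). To our knowledge, the returns attainable under the two orders have not been compared.

**Prophet inequalities.** Hill and Kertz (1983) consider one selection from arbitrarily dependent variables in $[0,1]$. They show that a stopping value $x$ permits an expected maximum of up to $x-x\ln x=\Phi_1(x)$. Our coin construction builds on the geometric martingales that are extremal for their problem.

Composing their bound $H$ times would guarantee only $e^{-\Theta(H\log H)}$ at $J^\star=1/2$, whereas the true order is $e^{-\Theta(H)}$. Composition would also leave open whether the rules can ignore the history, as interruption trees must.

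Logarithmically uniform random thresholds are standard in online search (El-Yaniv et al., 2001). Powers of logarithms also arise in multiparameter maximal inequalities (Cairoli, 1970). Goldberg and Chen (2018) and AmaniHamedani et al. (2026) iterate prophet bounds to approximate a single stopping problem. El Chamie and Açıkmeşe (2015) solve MDPs whose transitions are inspected sequentially, and Merlis et al. (2024) bound the value of seeing future rewards. Our scheduler sees only the agent's present stack.

**Memoryless control.** Under partial observation, memoryless policies can require randomization (Singh et al., 1994) and are hard to optimize or approximate (Littman, 1994; Lusena et al., 2001). Theorem 3.2 obtains a nearly maximal gap with a fully observed environment, five task nodes, and a constant horizon. The chain in Step 4 amplifies the absent-minded driver of Piccione and Rubinstein (1997).

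## B Theoretical proofs

### B.1 Step 1: The episodic upper bounds

Set $F_{-1}=0$. For $k\ge0$, the function $F_k$ decreases continuously from $1$ to $0$ on $[0,\infty)$, and

$$-F_k'(\ell)=F_k(\ell)-F_{k-1}(\ell)=e^{-\ell}\ell^k/k!. \tag{4}$$

Let $V_{\boldsymbol\ell}(s,v)$ be the value of $\mathbf B_{\boldsymbol\ell}$ when $v$ holds authority at $s$. For $s\in S_{H-k}$, it depends only on $\ell_1,\dots,\ell_k$. Define

$$I_k(s,v;L)=\int_{0\le\ell_1\le\dots\le\ell_k\le L}V_{\boldsymbol\ell}(s,v)\,d\ell_1\cdots d\ell_k,$$

with $I_0=V_{\boldsymbol\ell}$. The domain has volume $L^k/k!$.

**Lemma B.1.** *For $0\le k\le H$, $s\in S_{H-k}$, every node $v$, and $L\ge0$,*

$$I_k(s,v;L)\ge W(s,v)-F_{k-1}(L).$$

*Proof.* For $k=0$, no preparation stage remains, so $V_{\boldsymbol\ell}=W$.

Let $k\ge1$. Given $s'$ and the active path, let $u(\ell)$ be the node selected by the threshold $F_{k-1}(\ell)$. The first frame does not depend on $\boldsymbol\ell$, so

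$$I_k(s,v;L)=\mathbb E_{s,v}\Big[\beta\hat R\,\frac{L^k}{k!}+(1-\beta)\int_0^LI_{k-1}(s',u(\ell);\ell)\,d\ell\Big]. \tag{5}$$

Integrating (4) gives $1-F_{k-1}(L)\le L^k/k!$. Since $\hat R\in[0,1]$,

$$\hat R\,L^k/k!\ge\hat R-F_{k-1}(L). \tag{6}$$

Write $w=\bar W(s',\mathbf v)$. We claim that the integral in (5) is at least $w-F_{k-1}(L)$. If $w\le F_{k-1}(L)$, this follows from nonnegativity.

Otherwise, $w=F_{k-1}(\ell^*)$ for some $\ell^*\in[0,L)$. For $\ell\in[\ell^*,L]$, property (3) gives $W(s',u(\ell))\ge F_{k-1}(\ell)$. The induction hypothesis and (4) then give

$$I_{k-1}(s',u(\ell);\ell)\ge F_{k-1}(\ell)-F_{k-2}(\ell)=-F'_{k-1}(\ell).$$

Integrating over $[\ell^*,L]$ proves the claim. Substituting the claim and (6) into (5), and using (1), completes the induction. ∎

**Proof of the bound in Theorem 2.1.** Average Lemma B.1 over the initial state, with $k=H$. For $L>0$ and $\boldsymbol\ell$ uniform on the simplex,

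$$\frac{L^H}{H!}J^{\rm tree}\ \ge\ \frac{L^H}{H!}\,\mathbb E\,J(\mathbf B_{\boldsymbol\ell})\ \ge\ J^\star-F_{H-1}(L). \tag{7}$$

If $0<J^{\rm tree}<1$, take $L=\ln(1/J^{\rm tree})$. Then (7) gives $J^\star\le F_H(L)=\Phi_H(J^{\rm tree})$. If $J^{\rm tree}=0$, let $L\to\infty$. The case $J^{\rm tree}=1$ is immediate. ∎

**Proof of Theorem 3.1.** When $F_H(L)=J^\star$, the right side of (7) equals $e^{-L}L^H/H!$. Hence $\mathbb E\,J(\mathbf B_{\boldsymbol\ell})\ge e^{-L}=\Phi_H^{-1}(J^\star)$. By (4), $F_H$ is the tail function of a gamma variable with mean $H+1$. Markov's inequality gives $L\le(H+1)/J^\star$. ∎

**Proof of the bound in Theorem 2.2.** Put $m=\lceil d/2\rceil-1$. For $0\le j\le m$, define rule $j$ as follows:

- A node at depth $2j+1$ fires when its value $W$ is at most its parent's.
- Nodes at depth $2j+2$ always fire.
- All other nodes never fire.

If the active path reaches depth $2j$, rule $j$ selects its best node at depth $2j$ or $2j+1$. So for every state and path, at least one of the $m+1$ rules selects a maximizer in (1).

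Choose a rule uniformly and independently for each layer. Let $V$ be the value averaged over the resulting trees. By (1), nonnegativity, and induction on $k$, we have $V(s,v)\ge(m+1)^{-k}W(s,v)$ on $S_{H-k}$. Some tree is at least as good as the average. ∎

### B.2 Step 2: Sharpness of the episodic bounds

**The coin problem.** Fix $m\ge1$, $q\in(0,1)$, and a set $C\subseteq\{1,\dots,H\}$ of checked frames. The nonterminal state is the frame number $t\in\{0,\dots,H\}$. Action `fail` ends the episode with reward $0$. Action `go` advances the clock, and in frame $H$ it ends the episode with reward $1$.

The tree has depths $0,\dots,2m$. Nodes at odd depths are *stamp nodes*, labeled by frame numbers. Nodes at positive even depths are *coin nodes*, labeled by vectors in $\{0,1\}^H$. The policies in frame $t$ are these:

- A node at an even depth less than $2m$ calls its child with stamp $t$.
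- A node with stamp $t$ calls a coin child whose bits are independent Bernoulli$(q)$ variables. A node with any other stamp selects `fail`.
- A node at depth $2m$ selects `fail` if $t\in C$ and some coin node on its path has bit $t$ equal to $0$. Otherwise it selects `go`.

Subtasks never terminate on their own. We call depths $2j-1$ and $2j$ *block $j$*.

**Lemma B.2.** *In the coin problem, $J^{\rm tree}=q^{m|C|}$.*

*Proof.* If the highest firing node is a coin node, authority goes to a node with an old stamp, and the episode fails. Setting the firing probabilities of coin nodes to zero therefore cannot lower the return. We show that every tree modified in this way earns exactly $q^{m|C|}$.

Let the stack evolve through all frames, even after a failed check. Sample in advance the uniform variables that decide firing. Also sample the label $\xi^{j,t}$ that block $j$ receives if it is redrawn in frame $t$. Let $\sigma_j(t)$ be the stamp of block $j$ when the action of frame $t$ is selected.

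After frame $0$, block $j$ is redrawn exactly when a stamp node in one of the blocks $1,\dots,j$ fires. These nodes are determined by the stamps in blocks $1,\dots,j$ and the coin labels in blocks $1,\dots,j-1$. By induction on $t$, the sequence $\sigma_j$ is a function of the uniform variables and the labels $\xi^{i,\cdot}$ with $i<j$.

Let $E_j$ be the event that bit $t$ of $\xi^{j,\sigma_j(t)}$ equals $1$ for every $t\in C$. Condition on the uniform variables and on all $\xi^{i,\cdot}$ with $i<j$. This determines $E_1,\dots,E_{j-1}$, while $E_j$ concerns $|C|$ distinct bits independent of the conditioning. The success probability is thus $\Pr(E_1\cap\dots\cap E_m)=q^{m|C|}$. ∎

Neither SME nor ME ever lets a coin node take precedence, so both earn $q^{m|C|}$. The root policy is optimal under both, because calling any other stamp fails immediately.

For a scheduler, define *keeping the prefix for bit $i$* as follows. Give authority to the deepest coin node such that it and all coin nodes above it have bit $i$ equal to $1$. If there is none, give authority to the root.

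**Proof of the converse in Theorem 2.1.** Take $C=\{H\}$ and $q=x^{1/m}$, so that $J^{\rm tree}=x$. Let the scheduler always keep the prefix for bit $H$.

Each of the $H+1$ frames extends the prefix with fresh bits until the first zero, or until its length is $m$. Bits below that zero do not affect the outcome. The scheduler therefore succeeds exactly when an independent Bernoulli$(q)$ sequence shows $m$ ones before $H+1$ zeros. Hence

$$J^\star\ge x\sum_{j=0}^H\binom{m+j-1}{j}(1-q)^j .$$

As $m\to\infty$, we have $m(1-q)\to\ln(1/x)$, so the right side tends to $\Phi_H(x)$. Choose $m$ with $J^\star>y$.

Finally, add an initial state from which the episode ends at once with reward $x$. Varying its initial probability keeps $J^{\rm tree}=x$ and moves $J^\star$ continuously down to $x$. Some choice gives $J^\star=y$. ∎

**Proof of sharpness in Theorem 2.2.** The case $d\le2$ is immediate. Otherwise, take $m=\lceil d/2\rceil-1$ and $C=\{1,\dots,H\}$. The tree has $2m+1\le d$ levels.

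At the start of frame $t$, let the scheduler keep the prefix for bit $t$. No earlier decision or check has used this bit. Given that earlier checks passed, check $t$ passes with probability

$$q^m+\sum_{g=0}^{m-1}q^g(1-q)\,q^{m-g}=q^m\big(1+m(1-q)\big).$$

Lemma B.2 gives $J^\star/J^{\rm tree}\ge(1+m(1-q))^H$. This tends to $(m+1)^H$ as $q\to0$. ∎

### B.3 Step 3: The stationary guarantee

For a node $v$ with proper ancestors $v_0,\dots,v_k$, put $M_i=\max_{j\le i}W(s,v_j)$ and $M_{-1}=0$. Define $\mathbf B$ by

$$\hat\beta_v(s)=\frac{M_k-M_{k-1}}{1-M_{k-1}},\qquad\text{with }0/0=0 .$$

Along an active path, the probability that none of $v_1,\dots,v_k$ fires telescopes to $1-M_{k-1}$. So $v_k$ receives authority with probability $M_k-M_{k-1}$ for $k<l$. The node $v_l$ receives it with probability $1-M_{l-1}\ge M_l-M_{l-1}$.

Fix $\delta\in(0,1)$, and put $\gamma=1-\epsilon$ and $p=\epsilon^{-1}\ln(1/(\epsilon\delta))$. Then $p\ge1$ and $\gamma^p\le\epsilon\delta$. Define

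$$\phi(w)=\epsilon(w-\delta)_+^p,\qquad\psi(w)=\int_0^w\phi=\frac{\epsilon(w-\delta)_+^{p+1}}{p+1}.$$

The function $\phi$ is convex and nondecreasing. Whenever $M_k>M_{k-1}$, the node $v_k$ has value $M_k$. The node $u$ that receives authority at $s'$ therefore satisfies

$$\mathbb E\,\phi(W(s',u))\ge\sum_{k=0}^l(M_k-M_{k-1})\phi(M_k)\ge\psi(\bar W(s',\mathbf v)). \tag{8}$$

**Lemma B.3.** *For $b\in[\epsilon,1]$ and $r,w\in[0,1]$,*

$$\phi\big(br+(1-b)w\big)\le br+(1-b)\psi(w).$$

*Proof.* The left side minus the right side is convex in $b$ and in $r$ separately, so it suffices to check the corners. For $b=1$, use $\phi(r)\le r$. For $(b,r)=(\epsilon,1)$, use $\phi\le\epsilon$.

For $(b,r)=(\epsilon,0)$, we need $\phi(\gamma w)\le\gamma\psi(w)$. We may assume $\gamma w>\delta$. Put $z=w-\delta>0$, so that $\gamma w-\delta=\gamma z-\epsilon\delta$. Using $1-t\le e^{-t}$ and $e^{-t}\le1/(et)$ for $t>0$,

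$$(\gamma z-\epsilon\delta)^p\le(\gamma z)^pe^{-p\epsilon\delta/(\gamma z)}\le\frac{\gamma^{p+1}z^{p+1}}{e\,p\,\epsilon\delta}\le\frac{\gamma z^{p+1}}{p+1}.$$

The last step uses $\gamma^p\le\epsilon\delta$ and $ep\ge p+1$. ∎

**Proof of (2).** Let $\mathcal F$ be the evaluation operator of $\mathbf B$. It is monotone and contracts by the factor $\gamma$. Jensen's inequality applied to (1), followed by Lemma B.3 and (8), gives

$$\phi(W(s,v))\le\mathbb E_{s,v}\big[\beta\hat R+(1-\beta)\psi(\bar W(s',\mathbf v))\big]\le\mathcal F(\phi\circ W)(s,v).$$

Iterating $\mathcal F$ shows that the value of $\mathbf B$ is at least $\phi\circ W$. Jensen's inequality over the initial state gives $J(\mathbf B)\ge\phi(J^\star)$. ∎

Write $\Lambda=\ln(1/\epsilon)$ and take $\delta=1/\Lambda$. If $J^\star\ge y$, then (2) gives $\ln J^{\rm tree}\ge(1+o(1))\epsilon^{-1}\Lambda\ln y$. This is one direction of the asymptotic formula in Theorem 2.3.

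### B.4 Step 4: Sharpness of the stationary exponent

**The chain problem.** Fix $P\ge3$ and $n\ge2$, and put $D=(n+1)P$. The task tree is a chain $0,1,\dots,D$ with root $0$. The state is a phase $\kappa\in\{0,\dots,P-1\}$. It starts at $1$ and decreases by one modulo $P$ in every frame.

Node $D$ selects `win`, which ends the episode with reward $1$. A node $i<D$ acts as follows:

- If $i\equiv\kappa\pmod P$, it selects `go`, which ends the episode with probability $\epsilon$ and reward $0$.
- Otherwise, if $\kappa\in\{0,1\}$, it calls node $i+1$.
- Otherwise, it selects `fail`, which ends the episode with reward $0$.

*Round* $r\ge1$ consists of frames $(r-1)P+2,\dots,rP+1$. Their phases are $P-1,\dots,1,0$.

Consider the scheduler that moves authority up one node in phases $\kappa\ge2$ and never interrupts otherwise. At the start of round $r$, its path ends at $rP$. The end retreats to $(r-1)P+2$, and then advances to $rP+1$ and to $(r+1)P$. It reaches $D$ in frame $nP+1$, so

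$$J^\star\ge\gamma^{nP+1}. \tag{9}$$

**Lemma B.4.** *In the chain problem, $J^{\rm tree}\le(\Lambda/n)^{n(P-2)}$. Every deterministic interruption tree earns zero.*

*Proof.* Remove the random termination, and instead weight a win in frame $T$ by $\gamma^T$. In each frame $t$, sample the firing events of all nodes $1,\dots,D$, whether active or not. Let $X_t$ be the parent of the highest firing node, or $D$ if none fires. Authority goes to the smaller of $X_t$ and the end of the active path.

For $\kappa\ge2$, let $Y_r^\kappa=\lfloor X_t/P\rfloor$, where $t$ is the frame of round $r$ with phase $\kappa$. These variables are independent, and their laws depend only on $\kappa$.

Suppose that the run wins in round $N$. The win occurs in phase $1$ or $0$, so $T\ge NP$. Fix $\kappa\ge2$ and $r\le N$. Let $e_r$ be the end of the path at the start of round $r$, and note that $e_1\le P$.

The path cannot grow in phases $P-1,\dots,2$. On entry to phase $\kappa$, its end is congruent to $\kappa+1$. To avoid failure, authority must therefore move up, to $X_t=PY_r^\kappa+\kappa<e_r$. The end is then at most $PY_r^\kappa+2$ after phase $2$. It is at most $P(Y_r^\kappa+1)+1$ after phase $1$, and at most $P(Y_r^\kappa+2)$ after phase $0$. It follows that

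$$Y_1^\kappa=0,\qquad Y^\kappa_{r+1}\le Y^\kappa_r+1\quad(r<N),\qquad Y_N^\kappa\ge n-1 .$$

A win thus implies the following event $G_\kappa$: for each $j=0,\dots,n-1$, the first term of $(Y_r^\kappa)_r$ that is at least $j$ exists and equals $j$. Let $\tau_\kappa$ be the index of that term for $j=n-1$. On a win, $\tau_\kappa\le N$ for all $\kappa\ge2$, so $\gamma^T\le\prod_{\kappa\ge2}\gamma^{\tau_\kappa}$. By independence,

$$J(\mathbf B)\le\prod_{\kappa=2}^{P-1}\mathbb E\big[\gamma^{\tau_\kappa}\mathbf 1_{G_\kappa}\big].$$

Fix $\kappa$ and put $b_j=\Pr(Y_1^\kappa\ge j)$. Summing over the successive geometric waiting times gives

$$\mathbb E\big[\gamma^{\tau_\kappa}\mathbf 1_{G_\kappa}\big]=\prod_{j=0}^{n-1}\frac{\gamma(b_j-b_{j+1})}{\epsilon+\gamma b_j}.$$

The factors have sum at most $\int_0^1\gamma\,db/(\epsilon+\gamma b)=\Lambda$. By the arithmetic–geometric mean inequality, their product is at most $(\Lambda/n)^n$. This proves the bound.

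For a deterministic tree, each sequence $Y^\kappa$ is constant, so $G_\kappa$ is impossible. ∎

**Completion of the proof of Theorem 2.3.** Take $P=\lceil\Lambda\rceil$, and let $n$ be the largest integer with $\gamma^{nP+1}\ge y$. By (9), $J^\star\ge y$. As $\epsilon\to0$,

$$n(P-2)\sim\epsilon^{-1}\ln(1/y),\qquad\ln(n/\Lambda)\sim\Lambda .$$

Lemma B.4 gives $\ln J^{\rm tree}\le(1+o(1))\epsilon^{-1}\Lambda\ln y$, which matches Step 3. ∎

### B.5 Step 5: Hardness with five task nodes

We use the gap version of Max-Cut (Håstad, 2001). There are rational constants $0<c_0<c_1<1$ for which it is NP-hard to distinguish the following cases: some cut of a given graph contains at least a fraction $c_1$ of the edges, or every cut contains at most a fraction $c_0$.

Put $\eta=(c_1-c_0)/8$ and $c=\eta^2/4$. The condition $e^{-cH}<1/2$ implies $H\ge3$, so $n=\lfloor(H+1)/4\rfloor\ge H/8$.

**Construction.** Order the vertices of the graph. Each of $\mathsf Z,\mathsf A_0,\mathsf A_1$ always selects an action bearing its own name. An episode has $n$ rounds of four frames. The state records the round number, a score, and the entry in the first column below.

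| State | Root calls | $\mathsf A$ calls | Transition |
|---|---|---|---|
| reset | $\mathsf A$ | $\mathsf A_0$ | Require action $\mathsf A_0$. Move to a vertex $i$ drawn in proportion to its degree. |
| vertex $i$ | $\mathsf A$ | $\mathsf A_1$ | Require an action $\mathsf A_g$ with $g\in\{0,1\}$. Draw a uniform edge $f\ni i$. Move to load $(f,h)$, where $h=g\oplus\mathbf 1[i=\max f]$. |
| load $(f,h)$ | $\mathsf A$ | $\mathsf A_h$ | Require action $\mathsf A_h$. Draw a fair bit $b$ and move to bet $(f,b)$. |
| bet $(f,b)$ | $\mathsf Z$ | $\mathsf A_{1-b}$ | Score a point with probability $1$ after $\mathsf A_b$, $1/2$ after $\mathsf Z$, and $0$ after $\mathsf A_{1-b}$. End the round. |

A violated requirement ends the episode with reward $0$. After round $n$, the reward is $1$ if the score is at least $(1/2+c_0/4+\eta)n$, and $0$ otherwise. The construction has polynomial size.

The edge $f$ is uniform, and given $f$, the vertex $i$ is a uniform endpoint. Suppose that $g$ is a function of $i$, so that it defines a cut. If $f$ is cut, both endpoints produce the same $h$. If $f$ is uncut, $h$ is uniform given $f$.

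**Completeness.** Take a cut $g$ containing at least a fraction $c_1$ of the edges. Let $\mathsf Z$ always fire, and let $\mathsf A_0$ and $\mathsf A_1$ never fire. Let $\mathsf A$ fire at reset and load states, and at vertex $i$ exactly when $g(i)=1$. At bet $(f,b)$, let it fire unless $f$ is cut and its value of $h$ equals $b$.

A round then scores with probability $3/4$ on cut edges and $1/2$ on uncut edges. The rounds are independent, and each scores with probability at least $1/2+c_1/4$. Hoeffding's inequality gives

$$J^{\rm tree}\ge1-e^{-2n\eta^2}\ge1-e^{-cH}.$$

**Soundness.** Suppose that every cut contains at most a fraction $c_0$ of the edges, and fix any interruption tree. Condition on the history through a successful reset frame. The active path ends at $\mathsf A_0$, so at vertex $i$ the bit $g$ equals $1$ with some probability $p_i$.

If the load frame is passed, the path ends at $\mathsf A_h$. Let $\mu_{f,b}$ be the firing probability of $\mathsf A$ at the bet state. If $\mathsf A$ fires, the round scores with probability $1/2$. If only $\mathsf A_h$ fires, it scores nothing. If neither fires, it scores exactly when $h=b$. The conditional scoring probability is therefore at most

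$$\mathbb E\big[\tfrac12\mu_{f,b}+(1-\mu_{f,b})\mathbf 1[h=b]\big].$$

This expression is affine in each $p_i$, so it is maximized with every $p_i\in\{0,1\}$. For such a cut, it is at most $3/4$ on cut edges and equals $1/2$ on uncut edges.

Every round thus scores with conditional probability at most $1/2+c_0/4$. The total score is stochastically dominated by the corresponding binomial variable. Hoeffding's inequality gives $J^{\rm tree}\le e^{-2n\eta^2}\le e^{-cH}$.

**The optimal scheduler.** On any graph, a scheduler can keep the path at a bet state when $h=b$, and return authority to the root in all other situations. It scores independently with probability $3/4$ in each round. Hence $J^\star\ge1-e^{-cH}$ in both cases. This proves Theorem 3.2. ∎
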